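# Generative Classification at Fixed Depth: The Exact Trade-off between Depth and the Dimension of Uniform Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a ReLU label generator of fixed depth can reproduce smooth class probabilities that are bounded away from zero. The generator has $H$ hidden layers of width $W$, unrestricted weights and a one-hot output, and its noise is uniform on $[0,1]^m$. For uniform covariates and $H\ge3$, every sufficiently smooth target that is not a polynomial of degree at most $m$ has best total variation error of exact order $W^{-(m+1)^2H}$. Over a $\beta$-Hölder ball in $d$ variables, the worst error is $W^{-\min\{2\beta/d,\,(m+1)^2H\}}$ up to logarithms. Thus the depth needed for the rate $W^{-2\beta/d}$ falls quadratically with the noise dimension, down to three layers. The lower bounds apply to every estimator with values in this generator class, however many unlabeled observations it uses. With suitable classifier and discriminator networks and enough unlabeled data, global minimizers of the generative semi-supervised objective of Wang et al. (2023) attain the resulting optimal rate up to logarithms.

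**Keywords:** Conditional generator, depth, lower bound, noise dimension, saturation, splines.

## 1 Introduction

A conditional generator describes the law of a label by turning a predictor and a noise vector into a random class. Its designer chooses the width and depth of a network and also the dimension of the noise. Width and depth have been studied extensively. The role of the noise dimension is less clear, since one uniform variable already generates any law on a finite set.

Wang et al. (2023) introduced generative semi-supervised classification (GSSC), which trains a generator together with a classifier and a discriminator. Their theory takes the noise in $[0,1]^m$ and uses generators whose depth grows with the number $n$ of labels. For $\beta$-Hölder class probabilities on $[0,1]^d$, their bound on the squared total variation error is at best $n^{-\beta/(2\beta+d)}$ up to logarithms. With the smoothness and margin parameters fixed, increasing $m$ can only weaken this bound. We ask how far the rate and the depth can be improved together, and how the answer depends on $m$.

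For networks without noise, the obstruction at fixed depth is well known. Counting affine pieces shows that a ReLU network with $H$ hidden layers of width $W$ cannot approximate a smooth nonaffine function faster than $W^{-2H}$ (Safran and Shamir, 2017; Yarotsky, 2017; Petersen and Voigtlaender, 2018). The rate $W^{-2\beta/d}$ on Hölder balls (Kohler and Langer, 2021), sharpened by a logarithm in Nagler (2026), therefore requires $H\ge\beta/d$. Liu et al. (2026) remove this obstruction by using a smooth activation function.

For generative networks, the closest work is Bailey and Telgarsky (2018). They count affine pieces in several variables and obtain Wasserstein trade-offs when the noise has smaller dimension than the output. They also derive a lower bound from the fact that scalar uniform noise gives a piecewise affine distribution function. In the other direction, they observe that summing many noise coordinates approximates a normal law. Perekrestenko et al. (2020) and Yang et al. (2022) construct Wasserstein approximations from scalar noise. We know of no earlier matching bounds that quantify the benefit of additional noise for a label generator.

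We prove three results, all for uniform noise and class probabilities bounded away from zero. The lower bounds use uniform covariates.

1. At every depth, the error for a smooth target is at least of order $W^{-(m+1)^2H}$, unless the target is a polynomial of degree at most $m$.

2. This order is attained with no logarithmic loss, for polynomial targets when $H\ge2$ and for sufficiently smooth targets when $H\ge3$. Among depths $H\ge3$, the rate $W^{-2\beta/d}$ holds on a Hölder ball if and only if
$$H\ge \frac{2\beta}{d(m+1)^2}.\tag{1}$$

3. For $H\ge3$ and any width polynomial in $n$, we find the best estimation rate within the generator class up to logarithms. GSSC attains it with suitable auxiliary networks and enough unlabeled data. Under (1), width $n^{d/(4\beta+2d)}$ and $n$ unlabeled points give squared error $n^{-2\beta/(2\beta+d)}$ up to logarithms. This at least doubles the exponent of Wang et al. (2023).

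The main step is the construction in item 2. The lower bound refines the piece-counting arguments cited above, and the statistical analysis uses standard localization.

Section 2 sets up the problem, and Section 3 describes the network components. Section 4 states the results and explains the exponent. Section 5 lists the remaining questions. All proofs are in the Appendix.

## 2 Generators for classification

Let $X\in\mathcal X=[0,1]^d$ have law $P_X$. Let $Y$ take values in the unit vectors $e_1,\dots,e_K$ of $\mathbb R^K$, where $K\ge2$. We observe independent labeled pairs $(X_i,Y_i)$, $i\le n$, and unlabeled predictors $X_{n+1},\dots,X_{n+N}$.

### 2.1 Class probabilities and their generators

Write $S^\star(x)=\mathbb E(Y\mid X=x)$. The noise $\eta$ is independent of the data and uniform on $[0,1]^m$, with $m\ge1$.

The class $\mathcal G(W,H)$ consists of the maps $G=\mathrm{Onehot}\circ h$, where $h:\mathbb R^{m+d}\to\mathbb R^K$ is a ReLU network with $H$ hidden layers of at most $W$ units and an affine output. The map Onehot selects the largest coordinate, breaking ties by index. The weights are unrestricted. We make the one-hot step explicit, as in Condition (C3) of Wang et al. (2023), because a continuous map from a cube to a finite set is constant.

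A generator has class probabilities $S_G(x)=\mathbb E_\eta G(\eta,x)$. For vector-valued $f$, put $\|f\|_p^p=\int\sum_k|f_k|^p\,dP_X$. Then $\|S_G-S^\star\|_1$ is the total variation norm of the difference between the laws of $(X,G(\eta,X))$ and $(X,Y)$.

### 2.2 Empirical objective function

Draw independent copies $\eta^{(1)},\dots,\eta^{(n+N)}$ of the noise, and put $\bar G(x)=N^{-1}\sum_{j>n}G(\eta^{(j)},x)$. The three losses of Wang et al. (2023) are
$$\widehat L_{\rm CE}(S)=-\frac1n\sum_{i\le n}Y_i^\top\log S(X_i),\qquad 
\widehat L_X(G,S)=\frac1N\sum_{i>n}|\bar G(X_i)-S(X_i)|_2^2,$$
$$\widehat L_{\rm KL}(G,D)=\frac1n\sum_{i\le n}\big[D\{X_i,G(\eta^{(i)},X_i)\}-e^{D(X_i,Y_i)}\big].$$
Fix $\lambda_\ell,\lambda_u>0$. A GSSC estimator $(\hat G,\hat S)$ minimizes
$$\lambda_\ell\Big\{\widehat L_{\rm CE}(S)+\sup_{D\in\mathcal D}\widehat L_{\rm KL}(G,D)\Big\}+\lambda_u\widehat L_X(G,S)\tag{2}$$
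over $\mathcal G(W,H)\times\mathcal S$, to within $1/n$. Members of $\mathcal S$ take values in the probability simplex and have entries at least $c_0>0$. The class $\mathcal D$ contains zero and is uniformly bounded by a constant $B_D$. Estimators and suprema are assumed measurable.

## 3 Implementation

### 3.1 Gated networks

A *gated network* is a layered network with affine outputs whose units have the form $a\,\mathbf 1\{b\ge0\}$. Here $a$ and $b$ are affine functions of the preceding layer. Taking $b=0$ copies a value to the next layer. The following is a variant of the usual emulation of step functions, as in Bailey and Telgarsky (2018).

**Lemma 1.** *For a gated network $h$ of depth $H$ and width $W$, there are ReLU networks $h_\lambda$ of depth $H$ and width $2W$ such that, at each input, $h_\lambda=h$ for all sufficiently large $\lambda$.*

A *test* is a scalar gated network $T$ of depth $H$ such that $\mathbb P_\eta\{T(\eta,x)=0\}=0$ for every $x\in\mathcal X$. Its acceptance probability is $p_T(x)=\mathbb P_\eta\{T(\eta,x)>0\}$.

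### 3.2 Digits and tables

Fix an integer $M\ge2$. For each $l=1,\dots,H$, partition $[0,1)$ into nonempty half-open intervals $I_{l,0},\dots,I_{l,M-1}$. Starting from $\xi_0\in[0,1)$, define the digit $j_l$ by $\xi_{l-1}\in I_{l,j_l}$. The remainder $\xi_l$ is the image of $\xi_{l-1}$ under the increasing affine map from that interval onto $[0,1)$.

**Lemma 2.** *(i) Let $\xi_0$ be affine in the input, and let $\phi_l,\omega_l$ be any real functions of a digit. A gated network of depth $H$ and width $5M$ computes*
$$\xi_H,\qquad \sum_l\phi_l(j_l),\qquad A=\prod_l\omega_l(j_l),\qquad A\xi_H .$$
*If $\xi_0$ is uniform, then $j_1,\dots,j_H,\xi_H$ are independent, $\mathbb P(j_l=j)=|I_{l,j}|$, and $\xi_H$ is uniform.*

*(ii) Let $a(x)$ be constant on the cells of the regular grid on $\mathcal X$ with $\lfloor M^{2/d}\rfloor$ cells per axis, and let $z$ be affine in $(\eta,x)$. A gated network of depth three and width $C_dM$ computes $a(x)z$.*

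The sampling device in (i) is the classical recycling of a uniform variable (Devroye, 1986). The two-stage lookup in (ii) follows an idea used by Shen et al. (2020) and Kohler and Langer (2021).

## 4 Theoretical results

Let $k_0$ be the largest integer strictly below $\beta>0$. The ball $C^\beta(\mathcal X,B)$ contains the functions whose derivatives through order $k_0$ are bounded by $B$, and whose derivatives of order $k_0$ are $(\beta-k_0)$-Hölder with constant $B$. Fix $B\ge1$ and $0<c_1<1/K$. We use two conditions on a class probability function $S$.

**(C1)** Every component of $S$ is at least $c_1$.

**(C2)** Every component of $S$ belongs to $C^\beta(\mathcal X,B)$.

Let $\mathcal P$ be the class satisfying both, and set
$$\kappa=\min\{2\beta/d,\ (m+1)^2H\}.$$
Unless stated otherwise, constants $c,C>0$ may depend on all fixed parameters, including $m$ and $H$, but not on $M,W,n,N$.

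### 4.1 Spline structure

**Lemma 3.** *Let $G\in\mathcal G(W,H)$. On every segment in $\mathcal X$, each component of $S_G$ agrees almost everywhere with a piecewise polynomial of degree at most $m$. The number of pieces is at most*
$$C_{m,K}\{2(W+m+2)\}^{(m+1)H}.$$

**Theorem 1.** *Let $P_X$ be uniform. Suppose that some component of $S$ is $m+1$ times continuously differentiable on $(0,1)^d$ and is not a polynomial of degree at most $m$ there. Then, for all $W,H\ge1$,*
$$\inf_{G\in\mathcal G(W,H)}\|S_G-S\|_1\ge c\,\{2(W+m+2)\}^{-(m+1)^2H},$$
*where $c>0$ depends only on $S,m,d,K$.*

### 4.2 Non-asymptotic error bounds

The number of pieces allowed by Lemma 3 can far exceed the $O(W^2)$ parameters of the network. Nevertheless, that many pieces can be fitted to a smooth target.

**Theorem 2.** *Let $P_X$ be any law on $\mathcal X$.*

*(i) If $H\ge3$, then*
$$\sup_{S\in\mathcal P}\ \inf_{G\in\mathcal G(W,H)}\|S_G-S\|_2\le CW^{-\kappa}.$$

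*(ii) If $H\ge2$ and $S$ is a polynomial class probability function satisfying (C1), then the infimum is at most $C_SW^{-(m+1)^2H}$. If its degree is at most $m$, the infimum is zero for all sufficiently large $W$.*

**Corollary 1.** *Let $P_X$ be uniform, $H\ge3$ and $W\ge2$. Then*
$$c\big\{(W\log W)^{-2\beta/d}+W^{-(m+1)^2H}\big\}\le\sup_{S\in\mathcal P}\ \inf_{G\in\mathcal G(W,H)}\|S_G-S\|_1\le CW^{-\kappa}.$$
*If $\beta\ge d(m+1)^2H/2$, then each $S\in\mathcal P$ that is not a polynomial of degree at most $m$ has best error of exact order $W^{-(m+1)^2H}$.*

This proves criterion (1). For example, when $\beta/d=24$, a ReLU network without noise needs at least 24 hidden layers for the rate $W^{-2\beta/d}$. A generator needs exactly 12 when $m=1$, six when $m=2$, and three when $m=3$.

We turn to estimation. For a bounded class $\mathcal F$, let $V(\mathcal F)$ be the least $V\ge1$ such that its $L^1(\mu)$ covering number at radius $\epsilon$ is at most $(2/\epsilon)^V$, for all $\epsilon\in(0,1)$ and all probability measures $\mu$. Put $a_{\mathcal S}=\inf_{S\in\mathcal S}\|S-S^\star\|_2$.

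**Theorem 3.** *Let $S^\star\in\mathcal P$, $H\ge3$ and $n,N,W\ge2$, with $P_X$ arbitrary. Every estimator defined by (2) satisfies*
$$\mathbb E\|S_{\hat G}-S^\star\|_1^2+\mathbb E\|\hat S-S^\star\|_2^2
\le C\Big[a_{\mathcal S}^2+\frac{\{V(\mathcal S)+V(\mathcal D)\}\log n}{n}+W^{-2\kappa}+\frac{V(\mathcal S)+W^2\log W}{N}\Big].$$

The generator's complexity is divided by the unlabeled sample size only. Conditions (C3) and (C4) of Wang et al. (2023), on the generator's margin and on the density ratios, are not needed. To obtain a rate, we specify the auxiliary classes.

**(NA)** Uniformly over $S^\star\in\mathcal P$,
$$a_{\mathcal S}^2+\{V(\mathcal S)+V(\mathcal D)\}/n\le Cn^{-2\beta/(2\beta+d)}(\log n)^C.$$

The architectures (NS) and (ND) of Wang et al. (2023) satisfy (NA) when $\beta_S=\beta\le\beta_D$ and $c_0<c_1$. This follows from the approximation bound of Jiao et al. (2023), applied to $\log S_k^\star$, and the pseudodimension bound of Bartlett et al. (2019).

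**Corollary 2.** *Let $P_X$ be uniform, $H\ge3$, $w>0$ and $W=\lceil n^w\rceil$. Set $r=\min\{2\beta/(2\beta+d),\,2\kappa w\}$.*

*(i) For every $N$ and every estimator $\tilde G$ with values in $\mathcal G(W,H)$,*
$$\sup_{S^\star\in\mathcal P}\mathbb E\|S_{\tilde G}-S^\star\|_1^2\ge cn^{-r}(\log n)^{-4\beta/d}.$$

*(ii) If (NA) holds and $N\ge\max\{n,n^{2w+r}\}$, the corresponding risk of GSSC is at most $Cn^{-r}(\log n)^C$.*

At $w=d/(4\beta+2d)$, the condition on $N$ reduces to $N\ge n$. The exponent $r$ then equals the unrestricted minimax exponent $2\beta/(2\beta+d)$ exactly when (1) holds.

### 4.3 Error decomposition

The exponent splits as
$$(m+1)^2H=(m+1)H+m(m+1)H.$$
The network first locates a linear function of $x$ in an interval of length $M^{-H}$. In the expansion of a polynomial on that interval, the terms of degree at most $m$ are produced exactly as volumes of simplices in the noise cube. The remaining terms have size $O(M^{-(m+1)H})$.

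These remaining terms are approximated by splines of degree $m$ with $M^{mH}$ knots, which gains the second factor. Each noise coordinate is used twice: its $H$ digits help select a knot, and its remainder adds one to the degree of the spline. The next two lemmas make this precise.

**Lemma 4.** *Fix integers $k,H\ge1$, and let $M\ge2(m+1)$. There are at most $C$ atomless variables $Z_i(\eta)$, each computed by a gated network of depth $H$ and width $CM$, and coefficients with $\sum_{i\ge0}|w_i|\le C$, such that*
$$\sup_{0\le t\le1}\Big|t^k-w_0-\sum_{i\ge1}w_i\,\mathbb P(Z_i<t)\Big|\le CM^{-m(m+1)H}.$$

**Lemma 5.** *Let $H\ge3$, $M\ge2(m+1)$ and $f\in C^\beta(\mathcal X,1)$. There are at most $C$ tests $T_i$ of width $CM$, and coefficients with $\sum_i|w_i|\le C$, such that*
$$\sup_{x\in\mathcal X}\Big|f(x)-\sum_iw_ip_{T_i}(x)\Big|\le CM^{-\kappa}.$$
*For polynomials of a fixed degree with coefficients in $[-1,1]$, the same holds for every $H\ge1$ with error $CM^{-(m+1)^2H}$. The error is zero if the degree is at most $m$.*

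Condition (C1) then allows these signed combinations to be realized by one generator, without adding a layer.

## 5 Conclusions

For ReLU label generators with uniform noise, each hidden layer contributes exactly $(m+1)^2$ to the saturation exponent, within the ranges of Theorem 2. Additional noise therefore has a quantifiable benefit even for a binary label. For $H\ge3$, this determines the best rate that GSSC, or any other method, can obtain from a fixed-depth generator of polynomial width.

Some questions remain. We have no matching construction for $H=1$, and for $H=2$ we treat only polynomial targets. A logarithmic gap remains in Corollary 1 when $2\beta/d<(m+1)^2H$. Our constructions use large weights, and their constants depend on $m$. The statistical upper bounds concern global minimizers of (2), rather than the iterates of a training algorithm. Finally, Theorem 1 relies on the uniform law and does not cover the Gaussian noise used in the experiments of Wang et al. (2023).

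## Appendix: Proofs

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\sigma(t)=\max(t,0)$. Replace each unit $a\mathbf 1\{b\ge0\}$ by
$$\sigma(\lambda b+\sqrt\lambda+a)-\sigma(\lambda b+\sqrt\lambda).$$
For fixed $a,b$ and large $\lambda$, this equals $a$ if $b\ge0$ and zero if $b<0$. Induction over the layers proves the claim. ∎

*Lemma 2.* We use the following switching operation. Let $b,a_1,\dots,a_q$ be affine in one layer, and split $\mathbb R$ at $M-1$ thresholds. In the next layer, copy $1,a_1,\dots,a_q$ and also gate each of them at every threshold of $b$. This takes $(q+1)M$ units. Any function that is affine in $a_1,\dots,a_q$ on each interval of $b$ is then linear in the new layer.

For (i), let $\Sigma_l$ and $A_l$ be the partial sum and partial product after $l$ digits. The state $(\xi_l,\Sigma_l,A_l,A_l\xi_l)$ starts at $(\xi_0,0,1,\xi_0)$. On each interval of $\xi_{l-1}$, the new state is affine in the old one. One switch with $q=4$ therefore performs each step. If $\xi_{l-1}$ is uniform given the earlier digits, then $\xi_l$ is uniform given those digits and $j_l$. This proves the distributional claims.

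For (ii), first let $d\ge2$. There are at most $M$ cells per axis. The first layer can therefore compute a cell index $q\in\{0,\dots,M^2-1\}$ and copy $z$. Write $a_q$ for the value of $a$ on that cell, with zero for unused indices.

The second layer switches on $i=\lfloor q/M\rfloor$. With the same $3M$ units, it supplies $j=q-Mi$ and all the values $a_{Mi+j'}z$ for $0\le j'<M$. The third layer computes
$$\sum_{j'=0}^{M-1}a_{Mi+j'}z\,\big(\mathbf 1\{j\ge j'\}-\mathbf 1\{j\ge j'+1\}\big),$$
where the last indicator is omitted for $j'=M-1$. For $d=1$, use the real number $q=M^2x$ in the last two layers, with $i=M-1$ at $x=1$. ∎

### A.2 Proofs of Lemma 3 and Theorem 1

*Lemma 3.* Put $p=m+1$. We need a standard fact about arrangements (see Matoušek, 2002), which we prove with an explicit constant. A $p$-simplex cut by $W$ hyperplanes can be subdivided into at most $\{2(W+p+1)\}^p$ simplices whose interiors meet none of the hyperplanes.

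The given hyperplanes and the $p+1$ facet hyperplanes define a polytopal complex on the simplex. Its barycentric subdivision has one $p$-simplex for each flag of faces $F_0\subset\dots\subset F_p$ with $\dim F_i=i$. The affine hull of $F_i$ is the intersection of the hull of $F_{i+1}$ with one of the hyperplanes. There are thus at most $(W+p+1)^p$ sequences of hulls. Such a sequence determines $F_0$, and given $F_i$ it leaves at most two choices for $F_{i+1}$, one on each side. This proves the fact.

Now parametrize the segment by $t\in[0,\ell]$, and divide $[0,1]^m\times[0,\ell]$ into $p!$ simplices. Suppose one layer is affine on each current simplex. On such a simplex, the next layer changes its affine form only across $W$ hyperplanes. Applying the fact $H$ times gives at most $p!\{2(W+m+2)\}^{pH}$ simplices on which $h$ is affine. One more application, to the hyperplanes $h_k=h_l$, makes $G$ constant on the interior of every simplex. This last step costs a factor depending only on $m$ and $K$.

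The volume of the slice of a $p$-simplex at height $t$ is a polynomial of degree at most $p-1=m$ between consecutive vertex heights (Curry and Schoenberg, 1966). Almost everywhere, each component of $S_G$ is a sum of these volumes. Each simplex contributes at most $m+2$ breakpoints. ∎

*Theorem 1.* Let $f$ be the given component. Its derivative of order $m+1$ is a nonzero symmetric form at some interior point. Hence there are a unit vector $v$, a number $b>0$ and a cylinder with axis $v$ on which $|\partial_v^{m+1}f|\ge b$.

Consider a segment of length $\ell'$ in this cylinder, parallel to $v$, and a polynomial $g$ of degree at most $m$ on it. Put $\delta=\ell'/(m+2)$. The forward difference of $f-g$ of order $m+1$ and step $\delta$ has absolute value at least $b\delta^{m+1}$. Integrating its starting point over the first subsegment of length $\delta$ gives
$$b\delta^{m+2}\le2^{m+1}\int|f-g|.$$
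Suppose a full segment of length $\ell$ is divided into $R$ polynomial pieces. By convexity, the total error on it is at least $c\,\ell^{m+2}R^{-(m+1)}$. Insert the bound on $R$ from Lemma 3 and integrate over the base of the cylinder. ∎

### A.3 Proof of Lemma 4

Let $\tau=M^{-mH}$, so that $(m+1)\tau\le1/2$. Let $\zeta_0,\dots,\zeta_m$ be independent and uniform on $[0,1]$, and let $\Psi$ be the distribution function of $\zeta_1+\dots+\zeta_m$. The B-spline $b(v)=\Psi(v)-\Psi(v-1)$ is the density of $U=\zeta_0+\dots+\zeta_m$. For every polynomial $g$ of degree at most $m$,
$$\sum_{j\in\mathbb Z}g(j)\,b(v-j)=\mathbb E\,g(v-U).\tag{3}$$
This classical identity (Schoenberg, 1946) follows from Poisson summation, because the Fourier transform of $b$ has zeros of order $m+1$ at the nonzero multiples of $2\pi$.

*Step 1: a spline approximation.* On polynomials of degree at most $k$, the map $q\mapsto\mathbb E\,q(\cdot-\tau U)$ is triangular, with unit diagonal and bounded entries. There is therefore a polynomial $q$, with coefficients bounded uniformly in $\tau$, such that
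$$\mathbb E\,q(y-\tau U)=(2y-1)^k.$$
Take $y=(1+t)/2\in[1/2,1]$. Apply (3), rescaled by $\tau$, to the Taylor polynomial of $q$ at $y$ of degree $m$. On both sides, all arguments lie within $(m+1)\tau$ of $y$, and the weights are nonnegative with total mass one. Thus
$$t^k=\sum_jq(j\tau)\,b(y/\tau-j)+O(\tau^{m+1}).$$
Only indices $0\le j<1/\tau$ contribute. Since $\Psi(y/\tau)=1$ and $\Psi(y/\tau-1/\tau)=0$, summation by parts gives
$$t^k=q(-\tau)+\tau\sum_{j=0}^{1/\tau-1}\tilde q(j\tau)\,\Psi(y/\tau-j)+O(\tau^{m+1}).\tag{4}$$
Here $\tilde q(v)=\{q(v)-q(v-\tau)\}/\tau$ is again a polynomial with bounded coefficients.

*Step 2: product weights.* Expand $j\tau=\sum_{\nu=1}^{mH}M^{-\nu}j_\nu$ in base $M$. This is affine, with bounded coefficients, in the variables $1+j_\nu/M\in[1,2)$. Hence
$$\tilde q(j\tau)=\sum_{|\alpha|\le k}c_\alpha\prod_{\nu=1}^{mH}(1+j_\nu/M)^{\alpha_\nu},\qquad\sum_\alpha|c_\alpha|\le C,$$
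and the number of terms does not depend on $M$.

Let $J_\alpha$ be the random integer whose $mH$ digits are independent, with digit $\nu$ taking the value $i$ with probability proportional to $(1+i/M)^{\alpha_\nu}$. The contribution of $\alpha$ to (4) is
$$c_\alpha\mu_\alpha\,\mathbb P(J_\alpha+\zeta_1+\dots+\zeta_m<y/\tau),$$
where $J_\alpha$ is independent of the $\zeta_i$ and
$$\mu_\alpha=\tau\sum_j\prod_\nu(1+j_\nu/M)^{\alpha_\nu}\in[1,2^k].$$

*Step 3: realization.* By Lemma 2(i), each coordinate $\eta_i$ supplies $H$ of the digits, with the required laws, and an independent uniform remainder $\zeta_i$. Running the $m$ networks in parallel computes
$$Z_\alpha=2\tau(J_\alpha+\zeta_1+\dots+\zeta_m)-1$$
with depth $H$ and width $5mM$. This variable is atomless, and the probability in Step 2 equals $\mathbb P(Z_\alpha<t)$. Finally, $\tau^{m+1}=M^{-m(m+1)H}$. ∎

### A.4 Proof of Lemma 5

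Call a linear combination *bounded* if its number of terms and its coefficients are bounded independently of $M$ and $f$. We use the elementary fact that the $e$-th powers of the linear forms in any nonempty open set span the homogeneous polynomials of degree $e$.

*Step 1: reduction to powers.* On each cell of the grid in Lemma 2(ii), replace $f$ by a Taylor polynomial of degree $k_0$. The error is at most $CM^{-2\beta/d}$, and the coefficients in the monomial basis are bounded. The result is a bounded combination of functions
$$a(x)z(x)^e,\qquad 0\le e\le k_0.$$
Here $a$ is bounded and constant on the cells, and $z$ belongs to a fixed finite set of linear forms mapping $\mathcal X$ into $[0,1)$. After rescaling $a$ and splitting off a constant, we may assume that $1/2\le a\le1$.

If $f$ is a polynomial, no Taylor approximation is needed. We then take $a\equiv1$ and $e\le\deg f$.

*Step 2: localization.* Put $\theta=M^{-H}$ and write
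$$z=\sum_{l=1}^HM^{-l}i_l+\theta s,\qquad i_l\in\{0,\dots,M-1\},\quad s\in[0,1).$$
Expanding the power shows that $az^e$ is a bounded combination of terms
$$\theta^k\,aAs^k,\qquad A=\prod_l(i_l/M)^{\alpha_l}\in[0,1],\quad 0\le k\le e.\tag{5}$$
Lemma 2(i) computes $A$, $s$ and $As$ with depth $H$. In parallel, Lemma 2(ii) computes $a$, or any power of $a$ times an affine function of $\eta$. This is the only use of $H\ge3$, and it is unnecessary when $a\equiv1$.

*Step 3: degrees at most $m$.* For $k=0$, the test $A-\eta_1/a$ has acceptance probability $aA$.

For $1\le k\le m$, the function $As^k=(As)s^{k-1}$ is homogeneous of degree $k$ in $As$ and $s$. It is therefore a bounded combination of powers $t^k$, where each $t\in[0,1]$ is a fixed convex combination of $As$ and $s$. By the formula for the volume of a simplex, the test
$$t-a^{-1/k}(\eta_1+\dots+\eta_k)$$
has acceptance probability $at^k/k!$. All terms (5) with $k\le m$ are thus represented exactly.

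*Step 4: higher degrees.* For $k>m$, the function $aAs^k=a(As)s^{k-1}$ is a bounded combination of powers $t^{k+1}$, where each $t$ is a fixed convex combination of $a$, $As$ and $s$. Apply Lemma 4, using the tests $t(x)-Z_i(\eta)$ and the constant test $1$. The error in (5) is at most
$$C\theta^{m+1}M^{-m(m+1)H}=CM^{-(m+1)^2H}.$$
Every test has depth $H$ and width $CM$. Summing the terms proves the lemma. For a polynomial of degree at most $m$, Step 4 does not occur. ∎

### A.5 Proof of Theorem 2

*Step 1: small coefficients.* Partition $\mathcal X$ into cubes $Q$ of side $\rho$ with lower corners $x_Q$. For $k<K$, the function
$$f_{Q,k}(y)=S_k(x_Q+\rho y)-S_k(x_Q),\qquad y\in\mathcal X,$$
has Hölder norm at most $C\rho^{\min(\beta,1)}$. In case (ii), its polynomial coefficients are $O(\rho)$.

Apply Lemma 5 after normalization. For a sufficiently small $\rho$, independent of $M$, this gives on each $Q$ approximations $\sum_iw_{ki}p_{T_{ki}}$ to $f_{Q,k}$ with
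$$\sum_{k<K}\sum_i|w_{ki}|\le c_1/2.$$
Their uniform errors are at most $C\epsilon_M$. Here $\epsilon_M$ is $M^{-\kappa}$, $M^{-(m+1)^2H}$ or zero, according to the case of Lemma 5.

*Step 2: a mixture.* Write $w^\pm=\max(\pm w,0)$. Over $Q$, allot a subinterval of the range of $\eta_1$ to each nonzero $w_{ki}$, with length $|w_{ki}|$. On this interval, rescale $\eta_1$ to $[0,1]$ and $x$ to $\mathcal X$, and use the scores
$$h_k=\operatorname{sign}(w_{ki})\,T_{ki},\qquad h_K=0,\qquad h_l=-1\quad(l\ne k,K).$$
This adds $w_{ki}p_{T_{ki}}+w_{ki}^-$ to the probability of class $k$.

Divide the rest of the range into $K$ intervals with constant scores $e_1,\dots,e_K$. Give them the respective lengths
$$S_k(x_Q)-\sum_iw_{ki}^-\quad(k<K),\qquad S_K(x_Q)-\sum_{k<K}\sum_iw_{ki}^+.$$
These lengths are positive by (C1), and all the allotted lengths sum to one. Class $k<K$ now has probability $S_k(x_Q)+\sum_iw_{ki}p_{T_{ki}}$. Hence all $K$ probabilities are within $C\epsilon_M$ of $S$, uniformly in $x$.

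*Step 3: no additional layer.* The construction uses a bounded number of boxes in $(\eta_1,x)$. Take them half-open, except at the upper boundary of the domain. For each box, the number $v$ of violated defining inequalities is computed in the first layer and copied forward. Since $H\ge2$, it is available to the last layer.

Run all the tests in parallel, absorbing the rescalings into their first layers. Replace each last-layer unit $a\mathbf 1\{b\ge0\}$ belonging to a box by
$$a\,\mathbf 1\{b-\Lambda v\ge0\},$$
where $\Lambda>0$ exceeds the supremum of $b$ on the input cube. The unit is unchanged on its box and vanishes elsewhere. Treat constant output terms in the same way.

Summing over the boxes gives a gated network of depth $H$ and width $CM$ with the scores of Step 2. Let $G$ be its generator. By Lemma 1 and dominated convergence, there are $G_\lambda\in\mathcal G(2CM,H)$ with $S_{G_\lambda}\to S_G$ pointwise and in $L^2(P_X)$. Take $M=\lfloor W/(2C)\rfloor$. The finitely many widths for which $M<2(m+1)$ are covered by enlarging the constants. ∎

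### A.6 Proof of Corollary 1

ReLU networks of fixed depth with $U$ parameters have VC dimension $O(U\log U)$ (Bartlett et al., 2019). A class of sets of VC dimension $v$ has $L^1(\mu)$ covering numbers at most $e(v+1)(2e/\epsilon)^v$ (Haussler, 1995). A generator is determined by the comparisons $h_k>h_l$. Together with Jensen's inequality, these facts give
$$V(\mathcal G(W,H))+V(\{S_G:G\in\mathcal G(W,H)\})\le CW^2\log W.\tag{6}$$

Let $\varphi$ be a nonzero smooth function supported in $(0,1)^d$, and let $x_i$ be the lower corners of the cells of a grid of mesh $\delta$. For small $c$, the class $\mathcal P$ contains all the functions
$$S=K^{-1}\mathbf 1+(e_1-e_2)\,c\,\delta^\beta\sum_i\pm\varphi\{(x-x_i)/\delta\}.\tag{7}$$
By the Varshamov–Gilbert bound, $\exp(c\delta^{-d})$ of them are $c\delta^\beta$-separated in $L^1$. If the worst approximation error is below a small $\epsilon$, comparison with (6) yields
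$$\epsilon^{-d/\beta}\le CW^2\log W\,\log(2/\epsilon).$$
This fails when $\epsilon$ is a sufficiently small multiple of $(W\log W)^{-2\beta/d}$, which proves the first lower bound.

The second lower bound is Theorem 1 applied to $K^{-1}\mathbf 1+c(e_1-e_2)x_1^{m+1}$. The upper bound follows from Theorem 2. Finally, $\beta\ge d(m+1)^2H/2$ implies both $\beta>m+1$ and $\kappa=(m+1)^2H$, so Theorems 1 and 2 give the last assertion. ∎

### A.7 Proof of Theorem 3

Let $\mathcal F$ be a class of real functions bounded by $b$. Write $P_n$ and $P$ for empirical and population means. For fixed $\gamma>0$,
$$\mathbb E\sup_f|(P_n-P)f|^2\le\frac{CV(\mathcal F)}n,\qquad
\mathbb E\sup_f\{\pm(P_n-P)f-\gamma Pf^2\}\le\frac{CV(\mathcal F)\log n}n.\tag{8}$$
The first inequality is the uniform entropy bound (van der Vaart and Wellner, 1996, Theorem 2.14.1). The second is an offset bound in the style of Liang et al. (2015), and we include its proof.

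By symmetrization with random signs $\varepsilon_i$,
$$\mathbb E\sup_f\{(P_n-P)f-\gamma(P_n+P)f^2\}\le2\,\mathbb E\sup_f\frac1n\sum_i(\varepsilon_if_i-\gamma f_i^2),$$
where $f_i$ is the value of $f$ at observation $i$. Given the sample, pass to a $1/n$-net and use $\mathbb E_\varepsilon\exp\{2\gamma\sum_i(\varepsilon_if_i-\gamma f_i^2)\}\le1$. This bounds the right side by $CV(\mathcal F)\log n/n$. Next,
$$(P_n-P)f-\gamma Pf^2\le\Big[(P_n-P)f-\frac\gamma3(P_n+P)f^2\Big]+\frac\gamma2\Big[(P_n-P)f^2-\frac{(P_n+P)f^4}{3b^2}\Big].$$
Apply the preceding bound to both brackets. Replacing $f$ by $-f$ completes the proof of (8).

Fix nonrandom $G_0\in\mathcal G(W,H)$ and $S_0\in\mathcal S$. Define
$$R(S)=\widehat L_{\rm CE}(S)-\widehat L_{\rm CE}(S^\star),\qquad \Gamma(G)=1+\sup_D\widehat L_{\rm KL}(G,D).$$
Since $0\in\mathcal D$, we have $\Gamma\ge0$. The definition of the estimator therefore gives
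$$\lambda_\ell R(\hat S)+\lambda_u\widehat L_X(\hat G,\hat S)\le\lambda_\ell\{R(S_0)+\Gamma(G_0)\}+\lambda_u\widehat L_X(G_0,S_0)+1/n.\tag{9}$$

*The classifier.* Put $f_S=Y^\top\log(S^\star/S)(X)$. All probabilities involved are bounded below. Hence $Pf_S\asymp\|S-S^\star\|_2^2$, $Pf_S^2\le CPf_S$ and $V(\{f_S\})\le CV(\mathcal S)$. By (8) with small $\gamma$,
$$\mathbb ER(\hat S)\ge c\,\mathbb E\|\hat S-S^\star\|_2^2-CV(\mathcal S)\frac{\log n}n,\qquad \mathbb ER(S_0)\le C\|S_0-S^\star\|_2^2.$$

*The discriminator.* Put
$$g_D=D\{X,G_0(\eta,X)\}-e^{D(X,Y)}+1,\qquad v_D^2=\mathbb E\sum_kD(X,e_k)^2.$$
For $|t|\le B_D$, we have $e^t\ge1+t+ct^2$. With (C1), this gives
$$Pg_D\le v_D\|S_{G_0}-S^\star\|_2-cv_D^2,\qquad Pg_D^2\le Cv_D^2.$$
For small $\gamma$, it follows that $Pg_D+\gamma Pg_D^2\le C\|S_{G_0}-S^\star\|_2^2$. Since $G_0$ is fixed, $V(\{g_D\})\le CV(\mathcal D)$. Thus (8) yields
$$\mathbb E\Gamma(G_0)\le C\|S_{G_0}-S^\star\|_2^2+CV(\mathcal D)\log n/n.$$

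*The unlabeled loss.* A variance calculation gives $\mathbb E\widehat L_X(G_0,S_0)\le\|S_{G_0}-S_0\|_2^2+1/N$. With $P_N$ denoting the unlabeled empirical mean, define
$$\Delta_1=\sup_{G,x}|\bar G(x)-S_G(x)|_1,\qquad \Delta_2=\sup_{G,S}\big|(P_N-P)|S_G-S|_1\big|.$$
The maps $G(\cdot,x)$ are one-hot networks in $\eta$ with the same width and depth. By (6) and (8),
$$\mathbb E(\Delta_1^2+\Delta_2^2)\le C\{V(\mathcal S)+W^2\log W\}/N.$$
The triangle and Cauchy–Schwarz inequalities give
$$\|S_{\hat G}-\hat S\|_1\le\{K\widehat L_X(\hat G,\hat S)\}^{1/2}+\Delta_1+\Delta_2.\tag{10}$$

Taking expectations in (9) now bounds both $\mathbb E\|\hat S-S^\star\|_2^2$ and $\mathbb E\widehat L_X(\hat G,\hat S)$ by
$$C\big[\|S_0-S^\star\|_2^2+\|S_{G_0}-S^\star\|_2^2+\{V(\mathcal S)+V(\mathcal D)\}\log n/n+1/N\big].$$
Combine this with (10), take infima over $S_0$ and $G_0$, and apply Theorem 2. ∎

### A.8 Proof of Corollary 2

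Part (ii) follows by substitution in Theorem 3.

For (i), take the family (7) with $\delta\asymp n^{-1/(2\beta+d)}$. The unlabeled sample and the simulated noise have the same law under all its members. Changing one sign therefore gives Kullback–Leibler divergence at most $Cn\delta^{2\beta+d}$, which is small for a suitable constant in $\delta$. Assouad's lemma (Tsybakov, 2009) gives worst-case $L^1$ risk at least $c\delta^\beta$. By Jensen's inequality, the squared risk is at least $cn^{-2\beta/(2\beta+d)}$.

An estimator with values in $\mathcal G(W,H)$ also has error at least the approximation error. By Corollary 1, its worst-case squared risk is at least $cW^{-2\kappa}(\log W)^{-4\beta/d}$. The larger of the two bounds proves (i). ∎
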